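\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\bw}{\mathbf W}
\newcommand{\bk}{\mathbf K}
\newcommand{\M}{\mathcal M}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\allowdisplaybreaks

\begin{document}

\title[Dyson indices of block Wigner ensembles]{Sharp bounds on the Dyson indices in the central limit theorem for block Wigner ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The central limit theorems (CLT) for linear spectral statistics of real, complex and quaternion Wigner matrices fit into one formula, which is meaningful for every $\beta>0$. We determine how closely this formula can be approached when the entries are independent centered square blocks, normalized off the diagonal by $\E xx^*=\E x^*x=I$ and subject to moment and Lindeberg conditions in operator norm. The blocks need not be isotropic or identically distributed, and their size may grow at any rate. For polynomial test functions, the high Chebyshev modes give one index for the limiting covariance and, when they converge, another for the limiting mean. We find the exact set of attainable pairs. Its upper boundary consists of four parabolic arcs and meets the $\beta$ formula only at $\beta=1,2,4$. We also show that every $\beta\ge1$ can be realized on polynomials of degree at most five, whereas degree six forces $\beta\in\{1,2,4\}$.
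\end{abstract}

\maketitle

\section{Introduction}

In Dyson's threefold way \cite{Dyson}, the index $\beta=1,2,4$ is the real dimension of the division algebra from which the entries of a random matrix are drawn. As the inverse temperature of a log-gas, the same index takes every positive value. Dumitriu and Edelman \cite{DE1} found tridiagonal models for all $\beta$, and Edelman \cite{Edelman} proposed computing with full matrices whose entries are formal ``$\beta$-dimensional'' variables. Actual matrices over larger algebras have also been studied; see \cite{BZ} for Clifford algebras and \cite{Forrester} for octonions.

The same contrast appears in global fluctuations. For Gaussian $\beta$ ensembles, the CLT for linear spectral statistics holds for all $\beta>0$ \cite{Johansson,DE2}. For Wigner matrices, Bai and Yao \cite{BY} treated real and complex entries. Yin \cite{Yin} added isotropic quaternion entries and stated the three results as one formula in $\beta$. In \cite{Yin} a quaternion is a $2\times2$ block, and the statistic is formed from the empirical spectral distribution (ESD) of the resulting block matrix. This setting makes sense for blocks of any size. One may therefore ask whether other blocks extend the formula to other values of $\beta$, and if not, by how much they must miss it.

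Fluctuations of block matrices have been computed in several models. Diaz, Mingo and Belinschi \cite{DMB} obtained the global covariance for Gaussian blocks of fixed size. Kr\"uger and Nemish \cite{KN} proved a mesoscopic CLT for blocks of fixed size, and Erd\H os and Lee \cite{EL} allowed a growing range of dependence. The last two papers impose non-degeneracy conditions on the covariance of the entries and obtain the variance of $\beta=1$ or $2$. A mesoscopic crossover between these two classes was found by He \cite{He}. We know of no earlier description of the range of the global mean and covariance over all block models.

In this paper we give such a description for the high Chebyshev modes, under the block analogue of the variance and moment assumptions of \cite{Yin} (Theorem \ref{thm:region}). It yields a sharp lower bound on the distance from the $\beta$ formula (Corollary \ref{cor:gap}). We also find the exact degree at which the obstruction appears (Theorem \ref{thm:six}). The extremal examples are direct sums of the three classical types, and the work lies in showing that nothing does better. Since the laws of the blocks vary and their size is unbounded, there is no symmetry group to decompose. We recover finite-dimensional algebras from the covariance alone. They account for the whole variance index, but in general for only part of the mean. The rest is controlled by an inequality that does not depend on the dimension (Lemma \ref{lem:half}).

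\section{Some Definitions And Main Results}

Let $\M_d$ be the algebra of real $d\times d$ matrices, with transpose $x^*$, operator norm $\|x\|$ and normalized trace $\tau=d^{-1}\tr$. Put $\la x,y\ra=\tau(xy^*)$ and $\|x\|_2=\la x,x\ra^{1/2}$. Complex and quaternion blocks are included through their real representations, which leave the ESD unchanged.

\begin{definition}\label{def:ens}
Let $d=d_n$ be any sequence of positive integers. A \emph{block Wigner ensemble} is a sequence of symmetric matrices $\bw_n=n^{-1/2}(x_{jk})_{j,k\le n}$ whose blocks $x_{jk}\in\M_d$, $j\le k$, are independent, have laws that may depend on $j,k,n$, and satisfy the following conditions.
\begin{itemize}
\item[(a)] $\E x_{jk}=0$ for all $j,k$, and $\E x_{jk}x_{jk}^*=\E x_{jk}^*x_{jk}=I$ for $j\ne k$.
\item[(b)] $\E\|x_{jj}\|^2$ and $\E\|x_{jk}\|^4$, $j\ne k$, are bounded uniformly in $j,k,n$.
\item[(c)] For every $\eta>0$, $\ n^{-2}\sum_{j,k}\E\|x_{jk}\|^4\mathbf 1(\|x_{jk}\|\ge\eta\sqrt n)\to0$.
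\end{itemize}
\end{definition}

Let $F_n$ be the ESD of $\bw_n$ and $F$ the semicircular law on $[-2,2]$. For a real polynomial $f$ we use the statistic of \cite{BY,Yin},
\[
G_n(f)=n\int f\,d(F_n-F)=\frac1d\tr f(\bw_n)-n\int f\,dF,
\]
and we write
\[
\psi_l(f)=\frac1{2\pi}\int_{-\pi}^{\pi}f(2\cos\theta)\cos(l\theta)\,d\theta .
\]
A Gaussian process $G$ indexed by real polynomials is said to have \emph{coefficients} $(m_l,v_l)_{l\ge1}$ if
\[
\E G(f)=\sum_{l\ge1}m_l\,\psi_{2l}(f),\qquad
{\rm Cov}(G(f),G(g))=\sum_{l\ge1}2l\,v_l\,\psi_l(f)\psi_l(g).
\]
The process determines its coefficients. Indeed, the Chebyshev polynomials defined by $f_l(2\cos\theta)=2\cos l\theta$ satisfy $\E G(f_{2l})=m_l$ and ${\rm Var}\,G(f_l)=2lv_l$.

In this notation, the CLT for Wigner $\beta$ ensembles with diagonal variance $\sigma^2$ and off-diagonal fourth moment $M$ reads
\begin{equation}\label{eq:beta}
v_1=\frac{\sigma^2}2,\quad v_2=\frac{M-1}2,\quad v_l=\frac1\beta\ \ (l\ge3),\qquad m_l=2v_l-1\ \ (l\ge1).
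\end{equation}
We call \eqref{eq:beta} the \emph{$\beta$ formula}. In \cite[Theorem 2.4]{Yin} the coefficient of $\psi_2(f)\psi_2(g)$ is printed as $2(M-2/\beta)$. It should be $2(M-1)$, which vanishes for entries of constant modulus. Our lower bounds do not involve this coefficient.

We first need the form of the limit for a general block ensemble. Let $j_1,j_2,\dots$ be distinct indices chosen uniformly at random, independently of $\bw_n$. For $l\ge3$ put $q_l=x_{j_1j_2}x_{j_2j_3}\cdots x_{j_lj_1}$ and
\[
m_l^{(n)}=\E\tau(q_l^2),\qquad v_l^{(n)}=\E[\tau(q_l)^2].
\]
For the two lowest modes, with $q_1=x_{j_1j_1}$ and $q_2=x_{j_1j_2}x_{j_2j_1}$, put
\[
m_1^{(n)}=\E\tau(q_1^2)-1,\quad m_2^{(n)}=\E\tau(q_2^2)-2,\quad
v_1^{(n)}=\tfrac12\E[\tau(q_1)^2],\quad v_2^{(n)}=\tfrac12\E[(\tau(q_2)-1)^2].
\]
For each $l$ these numbers are bounded in $n$.

\begin{thm}\label{thm:clt}
Consider a block Wigner ensemble and a subsequence along which $m_l^{(n)}\to m_l$ and $v_l^{(n)}\to v_l$ for every $l$. Along this subsequence, the finite-dimensional distributions of $G_n$ on real polynomials converge to those of the Gaussian process with coefficients $(m_l,v_l)$.
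\end{thm}

Every subsequential limit of $G_n$ is thus of this form; we call it a \emph{limit process}. For $-1/2\le m\le1$ define
\begin{equation}\label{eq:Lambda}
\Lambda(m)=\max\Big\{r_1^2+\frac{r_2^2}2+\frac{r_4^2}4:\ r_1,r_2,r_4\ge0,\ \ r_1+r_2+r_4=1,\ \ r_1-\frac{r_4}2=m\Big\}.
\end{equation}
This is the maximum of a convex function on a segment. One endpoint of the segment is $\frac13(1+2m,0,2-2m)$. The other is $(m,1-m,0)$ if $m\ge0$ and $(0,1+2m,-2m)$ if $m\le0$. Comparing the values at the endpoints gives
\begin{equation}\label{eq:arcs}
\Lambda(m)=\begin{cases}
(5m^2+2m+2)/9,& m\in[-\frac12,-\frac5{22}]\cup[\frac5{17},1],\\[2pt]
(6m^2+4m+1)/2,& m\in[-\frac5{22},0],\\[2pt]
(3m^2-2m+1)/2,& m\in[0,\frac5{17}].
\end{cases}
\end{equation}
Set
\[
\mathcal R=\{(m,v):\ -1/2\le m\le1,\ \ 0\le v\le\Lambda(m)\}.
\]
The following is our main theorem.

\begin{thm}\label{thm:region}
\begin{itemize}
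\item[(i)] Let $(m_l,v_l)$ be the coefficients of a limit process of a block Wigner ensemble. Then $v=\lim_{l\to\infty}v_{2l}$ exists, and $(m,v)\in\mathcal R$ for some
\[
m\in\big[\liminf_{l\to\infty}m_{2l},\ \limsup_{l\to\infty}m_{2l}\big].
\]
In particular, if $m_{2l}$ converges, then $(\lim m_{2l},\lim v_{2l})\in\mathcal R$.
\item[(ii)] Conversely, let $(m,v)\in\mathcal R$, $\sigma\ge0$ and $M\ge1$. There is a block Wigner ensemble with uniformly bounded blocks for which $G_n$ converges on real polynomials, with $m_l=m$ and $v_l=v$ for all $l\ge3$, and with $m_1,m_2,v_1,v_2$ as in \eqref{eq:beta}. For a dense set of pairs in $\mathcal R$, the block size can be taken independent of $n$.
\end{itemize}
\end{thm}

Substituting $m=2/\beta-1$ in \eqref{eq:arcs} gives the distance from the $\beta$ formula.

\begin{cor}\label{cor:gap}
Suppose that a limit process of a block Wigner ensemble satisfies $m_{2l}\to2/\beta-1$ for some $\beta>0$. Then $1\le\beta\le4$, and
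\[
\frac1\beta-\lim_{l\to\infty}v_{2l}\ \ge\ \frac1{\beta^2}\times
\begin{cases}
\min\{\frac59(\beta-1)(4-\beta),\ 3(\beta-1)(2-\beta)\},&1\le\beta\le2,\\[3pt]
\min\{\frac59(\beta-1)(4-\beta),\ \frac32(\beta-2)(4-\beta)\},&2\le\beta\le4.
\end{cases}
\]
Equality is attained for every $\beta\in[1,4]$.
\end{cor}

For example, the mean of $\beta=3$ allows a variance index of at most $17/81$, against the required $27/81$. The mean of $\beta=8$ cannot occur at all. This covers Hermitian octonion matrices acting on $\mathbb O^n$ by left multiplication, whenever their entries satisfy (a)--(c).

\begin{thm}\label{thm:six}
\begin{itemize}
\item[(i)] For every $\beta\ge1$, $\sigma\ge0$ and $M\ge1$, there is a block Wigner ensemble that satisfies the CLT with the $\beta$ formula on all real polynomials of degree at most five.
\item[(ii)] Let $0<\beta<\infty$. Suppose that, for some block Wigner ensemble, each of $G_n(f_4)$, $G_n(f_5)$, $G_n(f_6)$ converges in distribution to the normal law given by the $\beta$ formula. Then $\beta\in\{1,2,4\}$.
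\end{itemize}
\end{thm}

Since the obstructions use only polynomials, they apply to the analytic test functions of \cite{Yin} as well.

\begin{remark}
The bound $-1/2$ does not hold mode by mode, and $m_{2l}$ need not converge. For $j<k$ take $x_{jk}=\pm\gamma_{jk}$ with independent fair signs, where the $\gamma_{jk}$ are anticommuting real symmetric involutions, and put $x_{jj}=0$. Then $m_l=(-1)^{l(l-1)/2}$ for $l\ge3$. This is why Theorem \ref{thm:region}(i) is stated with an interval.
\end{remark}

\begin{remark}
The normalization in (a) cannot be weakened to the row condition $n^{-1}\sum_k\E x_{jk}x_{jk}^*=I$. Given any $m\in\mathbb R$ and $v\ge0$, we have $(m/R,v/R)\in\mathcal R$ for a large integer $R$. Take the direct sum of $R$ independent matrices from Theorem \ref{thm:region}(ii) for this pair, with $\sigma=1$, a common block size and about $n/R$ block rows each. The row condition holds and the statistics add, so $m_l=m$ and $v_l=v$ for $l\ge3$.
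\end{remark}

\section{Proof of Theorem \ref{thm:clt}}

We use the enumeration of closed walks, as in \cite{AZ,SSB}. The point to verify is that no estimate depends on $d$.

\subsection{Truncation}

By (c) there are $\eta_n\to0$ such that, with $T=\eta_n\sqrt n$, the numbers $\varepsilon_{jk}=T^{-4}\E\|x_{jk}\|^4\mathbf 1(\|x_{jk}\|>T)$ satisfy $\sum_{j,k}\varepsilon_{jk}\to0$. Fix $j\le k$ and drop the indices. Let $A$ be the union of $\{\|x\|>T\}$ and an auxiliary independent event of probability $\varepsilon$. Then
\[
\varepsilon\le\Prob(A)\le2\varepsilon,\qquad \E\|x\|^r\mathbf 1_A\le2T^r\varepsilon\quad(r=1,2,4).
\]
Put $\hat x=x$ outside $A$ and $\hat x=\E(x\mid A)$ on $A$. Then $\|\hat x\|\le2T$. As $\hat x$ is a conditional expectation of $x$, it is centered and satisfies (b).

The probability that any block is changed tends to zero. Moreover,
\[
\sum_{j,k}\E\|\hat x_{jk}-x_{jk}\|^2=o(n),\qquad \sum_{j,k}\E\|\hat x_{jk}-x_{jk}\|^4=o(n^2),
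\]
so each $m_l^{(n)}$ and $v_l^{(n)}$ changes by $o(1)$. Finally, $\|\E\hat x\hat x^*-\E xx^*\|\le4T^2\varepsilon$, and the same holds for $x^*x$. In the rest of this section we may therefore assume that $\|x_{jk}\|\le2T$, with the normalization in (a) replaced by
\begin{equation}\label{eq:almost}
\sum_{j\ne k}\|\E x_{jk}x_{kj}-I\|=o(n).
\end{equation}

\subsection{Higher cumulants}

We have $d^{-1}\tr\bw_n^k=n^{-k/2}\sum_\gamma\tau(x_\gamma)$, where $\gamma$ runs over closed walks of length $k$ with a marked starting point and $x_\gamma$ is the ordered product of the blocks along $\gamma$. A joint cumulant of order $r$ is thus a sum over $r$-tuples of walks. A tuple contributes only if every edge $e$ (loops included) has total multiplicity $k_e\ge2$ and the walks cannot be split into two groups with no common edge. Its contribution is at most $C\prod_en^{-k_e/2}\E\|x_e\|^{k_e}$.

The factor of $e$ in this product is $O(n^{-1})$ if $k_e=2$ and $o(n^{-1})$ if $k_e\ge3$. If $e$ is not a loop, the factor is $O(n^{-2})$ for $k_e=4$ and $o(n^{-2})$ for $k_e\ge5$. The union of the walks is a connected graph, which has at most $n^V$ labelings if it has $V$ vertices. Each walk crosses each bridge an even number of times. Up to $o(1)$, only the following graphs remain:
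\begin{itemize}
\item[(I)] trees with all multiplicities $2$;
\item[(II)] trees with one multiplicity $4$ and all others $2$;
\item[(III)] graphs with exactly one cycle, of length $l=1$ or $l\ge3$, and all multiplicities $2$.
\end{itemize}
In case (I) no edge is shared, so $r=1$. In case (II) only the special edge can be shared, so $r\le2$. In case (III) a shared edge is crossed once by each of two walks. Both then cross every edge of the cycle exactly once, and a third walk could share nothing. Hence all cumulants of order $r\ge3$ tend to zero.

\subsection{Covariance and mean functions}

An edge of multiplicity $2$ ending in a leaf gives a factor $x_{jk}x_{kj}$, after a cyclic rotation under $\tau$. This factor is independent of all others, so by \eqref{eq:almost} it may be replaced by $I$ at a total cost $o(1)$. We repeat this until, in cases (II) and (III), only the special edge or the cycle is left.

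A walk of length $k$ is recovered from a reduced walk of length $l$ by inserting $l$ plane trees with $(k-l)/2$ edges in all and choosing one of $k$ starting points. There are $\frac lk\binom k{(k-l)/2}$ such forests. Each long walk is obtained $l$ times, once for each choice of a starting point of its reduction. So each reduced walk with a marked starting point has weight
\[
\binom k{(k-l)/2}=\psi_l(x^k).
\]

Let $r=2$. In case (III) with $l\ge3$, the first reduced walk is a tuple of $l$ distinct indices. There are $2l$ choices for the second, all with the same trace. This gives $2lv_l^{(n)}\psi_l(f)\psi_l(g)$. A loop gives $2v_1^{(n)}\psi_1(f)\psi_1(g)$. In case (II) the first reduced walk is an ordered pair of indices and there are two choices for the second, which gives $4v_2^{(n)}\psi_2(f)\psi_2(g)$. This proves the covariance formula.

Let $r=1$. Case (I) gives $n\int f\,dF$, plus a constant that does not depend on the ensemble, plus $o(1)$. Case (II) gives $(m_2^{(n)}+2)\psi_4(f)$, and a loop gives $(m_1^{(n)}+1)\psi_2(f)$. On a cycle of length $l\ge3$, the reduced walk has winding number $\pm2$ or $0$. The walks of the first kind give $m_l^{(n)}\psi_{2l}(f)$. A walk of the second kind lifts to a path in $\mathbb Z$ traversed once in each direction, so its expected trace is $1+o(1)$ on average, whatever the ensemble. Therefore
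\[
\E G_n(f)=\sum_{l\ge1}m_l^{(n)}\psi_{2l}(f)+U(f)+o(1),
\]
where $U$ is the same for all ensembles. For the GUE, all $m_l^{(n)}$ vanish before truncation and the limit of $G_n(f)$ is centered \cite{Johansson,BY}. Hence $U=0$, and the theorem follows from the method of moments.\qed

\section{Proof of Theorem \ref{thm:region}}

\subsection{Construction of the examples}

For $\beta=1,2,4$ let $H_\beta$ be the group $\{\pm1\}$, $\{\pm1,\pm\mathbf i\}$, $\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$ respectively, acting on $\mathbb H=\mathbb R^4$ by left multiplication. A uniform element $u$ of $H_\beta$ is orthogonal and satisfies
\[
\E u=0,\qquad \E[\tau(u)^2]=1/\beta,\qquad\E\tau(u^2)=2/\beta-1.
\]
Take finitely many types $\beta_i$ and weights $p_i\ge0$ with sum $1$. Choose integers $D_i=D_i(n)$ with $D_i/\sum_{i'}D_{i'}\to p_i$. For $j<k$ set
\[
x_{jk}=\rho_{jk}\bigoplus_i\big(u_{jk,i}\otimes I_{D_i}\big),\qquad x_{jj}=\pm\sigma I.
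\]
Here all variables are independent, the signs are fair, $u_{jk,i}$ is uniform in $H_{\beta_i}$, and $\rho_{jk}$ equals $\sqrt M$ with probability $1/M$ and $0$ otherwise. The first two modes are as in \eqref{eq:beta}. A product of independent uniform elements of a group is uniform, so for $l\ge3$
\[
m_l=\sum_ip_i(2/\beta_i-1),\qquad v_l=\sum_ip_i^2/\beta_i .
\]

Let $(m,v)\in\mathcal R$ and let $(r_1,r_2,r_4)$ be a maximizer in \eqref{eq:Lambda}. If $v>0$, choose a finite probability vector $(\omega_k)$ with $\sum\omega_k^2=v/\Lambda(m)$, and take one summand of type $\beta$ and weight $r_\beta\omega_k$ for each pair $(\beta,k)$. If $v=0$, use $n$ equal numbers $\omega_k$ instead. Theorem \ref{thm:clt} gives the required limit. Rational weights can be realized with fixed $D_i$, and they give a dense set of pairs. This proves part (ii).

\subsection{Kernels}

Call a random matrix $x\in\M_d$ \emph{contractive} if $\E xx^*\le I$ and $\E x^*x\le I$, and \emph{normalized} if both are equalities. Both properties pass to mixtures and to products of independent matrices. Write $\|x\|_{L^2}^2=\E\|x\|_2^2$. Multiplication on either side by an independent contractive matrix does not increase this norm.

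For a normalized $x$ define
\[
\Theta(x)=\E\,x\otimes x\in\M_{d^2},\qquad C_xu=\E\la u,x\ra x\quad(u\in\M_d).
\]
The \emph{covariance operator} $C_x$ is a positive operator of trace $1$ on $(\M_d,\la\cdot,\cdot\ra)$. We have $\tau(\Theta(x))=\E[\tau(x)^2]$, and $\Theta(xx')=\Theta(x)\Theta(x')$ for independent $x,x'$. The Cauchy--Schwarz inequality, applied to $x\otimes x=(I\otimes x)(x\otimes I)$, gives $\|\Theta(x)\|\le1$. We write $J$ for the operator $u\mapsto u^*$.

A \emph{kernel} is a family of laws of random matrices $x_{ab}$, $1\le a,b\le n$, such that $x_{ba}$ has the law of $x_{ab}^*$. It is called contractive or normalized if all its members are. The symbols $\E_a,\E_{a,b}$ denote averages over independent uniform indices. Let
\[
x^{(l)}_{ab}=x_{ac_1}x_{c_1c_2}\cdots x_{c_{l-1}b},
\]
where the $c_i$ are independent uniform indices and \emph{a fresh independent sample is used at every step}. Then $x^{(l)}$ is again a kernel. Put
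\[
\bar m_l=\E_a\E\tau\big((x^{(l)}_{aa})^2\big),\qquad \bar v_l=\E_a\E\big[\tau(x^{(l)}_{aa})^2\big].
\]
The untruncated blocks of $\bw_n$, with the diagonal blocks replaced by $I$, form a normalized kernel. For this kernel and fixed $l\ge3$, discarding walks with a repeated index gives
\begin{equation}\label{eq:bar}
\bar m_l=m_l^{(n)}+O(1/n),\qquad\bar v_l=v_l^{(n)}+O(1/n).
\end{equation}

For a normalized kernel write $\Theta^{(l)}_{ab}=\Theta(x^{(l)}_{ab})$ and $\Theta_{ab}=\Theta^{(1)}_{ab}$. The block matrix $\bk=(\Theta_{ab}/n)$ is symmetric and has norm at most $1$. Since $\Theta^{(l)}_{ab}=n(\bk^l)_{ab}$,
\begin{equation}\label{eq:K}
\bar v_l=d^{-2}\tr\bk^l,\qquad \E_{a,b}\la\Theta^{(k)}_{ab},\Theta^{(l)}_{ab}\ra=\bar v_{k+l}.
\end{equation}
In particular $1\ge\bar v_2\ge\bar v_4\ge\dots\ge0$. From $\Theta^{(l+1)}_{aa}=\E_b\Theta_{ab}\Theta^{(l)}_{ba}$ we also get
\begin{equation}\label{eq:diag}
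\E_a\|\Theta^{(k+1)}_{aa}-\Theta^{(l+1)}_{aa}\|_2^2\le\bar v_{2k}-2\bar v_{k+l}+\bar v_{2l}\qquad(k,l\ge1).
\end{equation}

\subsection{The finite-dimensional part}

An \emph{admissible family} is an at most countable, possibly empty, family of triples $(p_i,s_i,\beta_i)$ with $p_i>0$, $\sum p_i\le1$, $s_i\in\{1,2,\dots\}$ and $\beta_i\in\{1,2,4\}$. We attach to it the numbers
\[
\kappa_i=\frac{p_i}{\beta_is_i^2},\qquad\zeta_i=\frac1{s_i}\Big(\frac2{\beta_i}-1\Big).
\]
A triple represents an algebra of $s_i\times s_i$ matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$ that occupies a fraction $p_i$ of the block. The two lemmas on a single random matrix used below are proved in the appendix.

\begin{lemma}\label{lem:global}
Consider a sequence of normalized kernels with $\bar v_l\to v$ for every $l\ge2$. Let $C_a$ be the covariance operator of $x^{(2)}_{aa}$ and let $y_a=C_aI$. Then $0\le y_a\le I$, and for every continuous $\varphi$ on $[0,1]$,
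\begin{equation}\label{eq:parallel}
\E_{a,b}\|\varphi(y_a)x_{ab}-x_{ab}\varphi(y_b)\|_{L^2}^2\to0 .
\end{equation}
Moreover, there are a subsequence and an admissible family such that, whenever $\varphi(0)=0$ and $l\ge2$,
\begin{align}
\lim\E_a\tr\big(C_a\varphi(C_a)\big)&=\lim\E_a\tau(\varphi(y_a))=\sum_ip_i\varphi(\kappa_i),\label{eq:g1}\\
\lim\E_a\tr\big(JC_a\varphi(C_a)\big)&=\lim\E_a\E\tau\big(\varphi(y_a)(x^{(l)}_{aa})^2\big)=\sum_ip_i\zeta_i\varphi(\kappa_i).\label{eq:g2}
\end{align}
In particular, $v=\sum_ip_i\kappa_i$.
\end{lemma}

\begin{proof}
Put $Q_a=\Theta^{(2)}_{aa}=\E_b\Theta_{ab}\Theta_{ab}^*$. Then $0\le Q_a\le I$, and the same holds for its partial trace $y_a=({\rm id}\otimes\tau)(Q_a)$. We have $\E_a\tau(y_a)=\E_a\tau(Q_a)=\bar v_2$. By Jensen's inequality,
\[
\E_a\tau(Q_a^2)=\E_{a,b,c}\|\Theta_{ba}\Theta_{ac}\|_2^2\ge\E_{b,c}\|\Theta^{(2)}_{bc}\|_2^2=\bar v_4 .
\]
Since $0\le\Theta_{ab}\Theta_{ba}\le I$, it follows that
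\begin{equation}\label{eq:idem}
\E_{a,b}\|\Theta_{ab}\Theta_{ba}-Q_a\|_2^2\le\E_a\tau(Q_a-Q_a^2)\le\bar v_2-\bar v_4\to0 .
\end{equation}

Let $C_{ab}$ be the covariance operator of $x_{ab}$. Apply \eqref{eq:comm} with $x=x_{ab}$, $A=Q_b$ and $B=\Theta_{ab}$, and evaluate the operator on its left side at the unit vector $I$. As $\E_a\Theta_{ab}^*\Theta_{ab}=Q_b$, we obtain
\[
\E_{a,b}\|x_{ab}y_b-C_{ab}x_{ab}\|_{L^2}^2\le\E_b\tau(Q_b-Q_b^2)\to0 .
\]
Exchanging $a$ and $b$ and transposing gives the same bound for $y_ax_{ab}-C_{ab}x_{ab}$. This proves \eqref{eq:parallel} for $\varphi(t)=t$. It extends to polynomials by telescoping, and to continuous functions by uniform approximation.

Now let $\varphi(0)=0$ and set
\[
\rho_a(\varphi)=\tr(C_a\varphi(C_a)),\qquad\mu_a(\varphi)=\tr(JC_a\varphi(C_a)).
\]
Both are bounded by $\sup|\varphi|$. Write $\simeq$ when a difference tends to zero in mean over the uniform indices $a,b$. By \eqref{eq:diag} and \eqref{eq:idem}, Lemma \ref{lem:transfer} applies with $q=x^{(2)}_{aa}$ and with either $q'=x^{(l)}_{aa}$ or $q'=xx'$, where $x,x'$ are independent samples of $x_{ab},x_{ba}$. It gives
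\begin{equation}\label{eq:transfer}
\tau(\varphi(y_a))\simeq\rho_a(\varphi),\qquad
\E\tau\big(\varphi(y_a)(x^{(l)}_{aa})^2\big)\simeq\mu_a(\varphi)\simeq\E\tau\big(\varphi(y_a)(xx')^2\big).
\end{equation}
With $\Delta=\varphi(y_a)x-x\varphi(y_b)$ we have
\begin{align*}
\tau(\varphi(y_a))-\tau(\varphi(y_b))&=\E\la\Delta,x\ra,\\
\E\tau\big(\varphi(y_a)(xx')^2\big)-\E\tau\big(\varphi(y_b)(x'x)^2\big)&=\E\tau(\Delta x'\cdot xx').
\end{align*}
Both right sides are at most $\|\Delta\|_{L^2}$ in absolute value. Hence $\rho_a(\varphi)\simeq\rho_b(\varphi)$ and $\mu_a(\varphi)\simeq\mu_b(\varphi)$. Since $a$ and $b$ are independent, each of these quantities is close to its average.

We can therefore choose indices $a=a_n$ along which
\[
\tau(Q_a-Q_a^2)+\sum_{k\ge1}2^{-k}\Big(|\rho_a(t^k)-\E_b\rho_b(t^k)|+|\mu_a(t^k)-\E_b\mu_b(t^k)|\Big)\to0 .
\]
Apply Lemma \ref{lem:local} to $x^{(2)}_{a_na_n}$. Together with \eqref{eq:transfer}, it gives \eqref{eq:g1} and \eqref{eq:g2} for $\varphi(t)=t^k$, and then for all $\varphi$ by uniform approximation. The last assertion is \eqref{eq:g1} with $\varphi(t)=t$.
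\end{proof}

\subsection{A lower bound for the mean}

Lemma \ref{lem:global} gives no information about the remaining fraction $1-\sum p_i$ of the block. For a Haar element $q$ of a compact group of orthogonal matrices, the Frobenius--Schur formula gives $\E\tau(q^2)\ge-1/2$. The next lemma recovers this bound without a group, after an average over lengths. The quantities $\mathcal K$ and $\mathcal T$ in its proof are modeled on the Klein bottle and torus words, whose Haar averages were computed by Frobenius and Schur; see \cite{MP}.

\begin{lemma}\label{lem:half}
Consider a contractive kernel and let $w=\E_{a,b}\|x_{ab}\|_{L^2}^2$. Let $0<\theta<1$, and let $N,N'$ be independent with $\Prob(N=k)=\Prob(N'=k)=\theta(1-\theta)^{k-1}$ for $k\ge1$. Then
\[
-\Big(\frac12+\frac{2\theta}3\Big)w\ \le\ \frac13\E\bar m_{N+N'}+\frac23\E\bar m_{N+2}\ \le\ w .
\]
\end{lemma}

\begin{proof}
In this proof, $\E$ and $\|\cdot\|_{L^2}$ include the average over all indices and lengths. If the first step of a walk is a uniform pair of indices, the product along the walk has squared norm at most $w$. Hence $|\bar m_l|\le w$ for $l\ge2$, which is the upper bound.

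Choose $a,b$ uniformly. Given $a,b$, let $g,g',h$ be independent samples of $x^{(N)}_{ab}$, $x^{(N')}_{ab}$, $x^{(2)}_{ab}$. The matrices $q=gg'^*$ and $q'=g'^*g$ are the products around one closed walk, started at $a$ and at $b$ respectively. Put
\[
\mathcal K=\E\tau(h^*qhq'),\qquad\mathcal T=\E\tau(h^*qhq'^*).
\]
Since $\tau$ is invariant under transposition,
\begin{equation}\label{eq:TK}
\E\big\la(q\pm q^*)h,\ h(q'\pm q'^*)\big\ra=2(\mathcal T\pm\mathcal K).
\end{equation}
We prove three inequalities.

First, let $\Psi(u)=\E(gu^*g\mid a,b)$. As $g$ and $g'$ are conditionally independent with the same law,
\[
\mathcal K=\E\la gh^*g,\ g'h^*g'\ra=\|\Psi(h)\|_{L^2}^2,\qquad
\E\la\Psi(h),h\ra=\E\tau\big((gh^*)^2\big)=\E\bar m_{N+2}.
\]
Expanding $\|2\Psi(h)+h\|_{L^2}^2\ge0$ gives
\begin{equation}\label{eq:i1}
4\mathcal K\ge-4\E\bar m_{N+2}-w .
\end{equation}

Second, both $\|q+q^*\|_{L^2}^2$ and $\|q'+q'^*\|_{L^2}^2$ are at most $2w+2\E\bar m_{N+N'}$. Given $a,b$, the matrix $h$ is contractive and independent of $(q,q')$. So \eqref{eq:TK} and the Cauchy--Schwarz inequality give
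\begin{equation}\label{eq:i2}
2(\mathcal T+\mathcal K)\le2w+2\E\bar m_{N+N'} .
\end{equation}

Third, condition on $L=N+N'$. The closed walk then has independent uniform vertices $c_1,\dots,c_L$, and $N$ is uniform on $\{1,\dots,L-1\}$, independently of the walk and its samples. Let $q_i$ be the product around the walk started at $c_i$, and let $A_i=q_i-q_i^*$. Thus $(a,q)=(c_1,q_1)$ and $(b,q')=(c_{N+1},q_{N+1})$.

For fixed indices $c,c'$ let $\Phi_{cc'}(u)$ be the expectation of $x_{cc'}ux_{cc'}^*$. This map is a contraction for $\|\cdot\|_2$, because $\la xux^*,u'\ra=\la xu,u'x\ra$. Define
\[
B_{ij}=\frac1n\sum_{c=1}^n\big\la\Phi_{cc_i}(A_i),\ \Phi_{cc_j}(A_j)\big\ra .
\]
Writing $h=x_{ac}x_{cb}$ in \eqref{eq:TK} shows that $2(\mathcal T-\mathcal K)=\E B_{1,N+1}$. Now $(B_{ij})$ is a Gram matrix, so $\sum_{i,j}B_{ij}\ge0$. By cyclic symmetry,
\[
\sum_{j=2}^L\E(B_{1j}\mid L)\ge-\E(B_{11}\mid L)\ge-\E\big(\|A_1\|_2^2\mid L\big)\ge-4w .
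\]
Since $\Prob(L=l)=(l-1)\theta^2(1-\theta)^{l-2}$, we have $\E(L-1)^{-1}=\theta$. Therefore
\begin{equation}\label{eq:i3}
2(\mathcal T-\mathcal K)\ge-4\theta w .
\end{equation}

Subtracting \eqref{eq:i3} from \eqref{eq:i2} and using \eqref{eq:i1}, we obtain
\[
-4\E\bar m_{N+2}-w\le4\mathcal K\le2w+2\E\bar m_{N+N'}+4\theta w,
\]
which is the lower bound.
\end{proof}

\subsection{Completion of the proof}

Let $(m_l,v_l)$ be as in part (i), and work along a subsequence on which $m_l^{(n)}\to m_l$ and $v_l^{(n)}\to v_l$ for all $l$. By \eqref{eq:bar} and \eqref{eq:K}, the numbers $v_{2l}$, $l\ge2$, are nonnegative and nonincreasing. Let $v$ be their limit, and put $\mathcal I=[\liminf m_{2l},\limsup m_{2l}]$.

Choose even integers $L_n\to\infty$ so slowly that the kernel of $\bw_n$ satisfies
\[
\max_{3\le k\le L_n^2}\big(|\bar m_k-m_k|+|\bar v_k-v_k|\big)\to0 .
\]
Replace this kernel by $x^{(L_n)}$, and call the new kernel $x$ again. Its $l$-th coefficients are the $lL_n$-th coefficients of the old one. Along a further subsequence we then have, for every $l\ge2$,
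\[
\bar v_l\to v,\qquad\bar m_l\to\tilde m_l\in\mathcal I .
\]
Apply Lemma \ref{lem:global}, and set $w_0=1-\sum p_i$ and $\mu=\sum p_i\zeta_i$.

We now cut away the finite-dimensional part. Let $\delta>0$ and $\varepsilon=\sum_{\kappa_i<\delta}p_i$, so that $\varepsilon\to0$ as $\delta\to0$. Take a continuous $\chi:[0,1]\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[\delta,1]$. Then
\[
x'_{ab}=\chi(y_a)\,x_{ab}\,\chi(y_b)
\]
is a contractive kernel; denote its parameters by $w'$ and $\bar m'_l$. We have $w'\le\E_a\tau(\chi(y_a)^2)$, so \eqref{eq:g1} with $\varphi=1-\chi^2$ gives
\[
\limsup w'\le w_0+\varepsilon .
\]

On a closed walk of length $l\ge2$, each pair of consecutive vertices is uniform. By \eqref{eq:parallel}, the $2l$ factors $\chi(\cdot)$ in the product of the $x'$ along the walk can all be moved to either end, with an error that tends to zero in mean square. Hence
\[
\bar m'_l=\E_a\E\tau\big(\chi(y_a)^{4l}(x^{(l)}_{aa})^2\big)+o(1).
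\]
By \eqref{eq:g2} with $\varphi=1-\chi^{4l}$, this converges to a number within $\varepsilon$ of $\tilde m_l-\mu$.

Apply Lemma \ref{lem:half} to $x'$. Let $n\to\infty$, using dominated convergence in the lengths, and then let $\delta\to0$. The number $m(\theta)=\frac13\E\tilde m_{N+N'}+\frac23\E\tilde m_{N+2}$ lies in $\mathcal I$ and satisfies
\[
-\Big(\frac12+\frac{2\theta}3\Big)w_0\le m(\theta)-\mu\le w_0 .
\]
Let $m\in\mathcal I$ be a limit point of $m(\theta)$ as $\theta\to0$. Then $-w_0/2\le m-\mu\le w_0$.

Finally, put $r_\beta=\sum_{\beta_i=\beta}p_i/s_i$ for $\beta=1,2,4$, and $S=1-r_1-r_2-r_4\ge w_0$. Then
\[
\mu=r_1-\frac{r_4}2,\qquad v=\sum_i\frac{(p_i/s_i)^2}{\beta_i}\le r_1^2+\frac{r_2^2}2+\frac{r_4^2}4 .
\]
Since $-S/2\le m-\mu\le S$, we can write $m-\mu=r'-r''/2$ with $r',r''\ge0$ and $r'+r''=S$. The triple $(r_1+r',r_2,r_4+r'')$ satisfies the constraints in \eqref{eq:Lambda}. Hence $-1/2\le m\le1$ and $v\le\Lambda(m)$.\qed

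\section{Proof of Theorem \ref{thm:six}}

For part (i), apply Theorem \ref{thm:region}(ii) to the pair $(1,1/\beta)\in\mathcal R$. The covariance agrees with the $\beta$ formula for all polynomials. The mean of a polynomial of degree at most five involves only $m_1$ and $m_2$, so it agrees as well.

For part (ii), put $v=1/\beta$. By Theorem \ref{thm:clt} and \eqref{eq:bar}, the kernel of $\bw_n$ satisfies
\[
\bar v_4,\ \bar v_5,\ \bar v_6\to v,\qquad\bar m_3\to2v-1 .
\]
For $l\ge3$, \eqref{eq:K} and the Cauchy--Schwarz inequality give
\[
(\bar v_l-\bar v_{l+1})^2=\big(d^{-2}\tr\bk^{l-2}(\bk^2-\bk^3)\big)^2\le\bar v_{2l-4}\,(\bar v_4-2\bar v_5+\bar v_6)\to0 .
\]
Thus $\bar v_l\to v$ for all $l\ge3$, and Lemma \ref{lem:global} applies to the kernel $x^{(2)}$. For that kernel, $C_a$ is the covariance operator of $x^{(4)}_{aa}$. Let $D_a$ be the covariance operator of $x^{(3)}_{aa}$. By \eqref{eq:diag} and Lemma \ref{lem:basic}, $\E_a\|C_a-D_a\|_{\HS}^2\to0$.

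Let $P=\frac12({\rm id}+J)-\la\cdot,I\ra I$ be the orthogonal projection of $\M_d$ onto the traceless symmetric matrices. Then
\[
\E_a\|PD_a\|_{\HS}^2\le\E_a\tr(PD_a)=\frac{1+\bar m_3}2-\bar v_3\to0 .
\]
Hence $\E_a\tr(PC_a^2)\to0$. On the other hand,
\[
\tr(PC_a^2)=\tfrac12\tr C_a^2+\tfrac12\tr(JC_a^2)-\tau(y_a^2),
\]
so \eqref{eq:g1} and \eqref{eq:g2} give
\[
0=\sum_ip_i\kappa_i\Big(\frac{1+\zeta_i}2-\kappa_i\Big)=\sum_ip_i\kappa_i\Big(\frac{s_i-1}{2s_i}+\frac{s_i-p_i}{\beta_is_i^2}\Big).
\]
Every term is nonnegative, and it vanishes only when $s_i=p_i=1$. The family is not empty, because $\sum p_i\kappa_i=v>0$. It therefore consists of a single triple $(1,1,\beta_1)$, and $\beta=1/v=\beta_1\in\{1,2,4\}$.\qed

\section{Appendix}

Let $L_x$ denote left multiplication by $x$ on $\M_d$. The Hilbert--Schmidt norm $\|\cdot\|_{\HS}$ of an operator on $\M_d$ is taken with the unnormalized trace.

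\begin{lemma}[Wedderburn and Frobenius; see \cite{Li}]\label{lem:wed}
An algebra of real matrices that is closed under transposition is isomorphic, as an algebra with involution, to a finite direct sum of full matrix algebras over $\mathbb R$, $\mathbb C$ or $\mathbb H$, each with the conjugate transpose.
\end{lemma}

\begin{lemma}\label{lem:basic}
Define a linear map $\Gamma$ from $\M_d\otimes\M_d$ to operators on $\M_d$ by $\Gamma(u\otimes u')=\la\cdot,u'\ra u$. Then $\|\Gamma(A)\|_{\HS}=\|A\|_2$. For a normalized $x$ we have $\Gamma(\Theta(x))=C_x$, and for non-random $A,B$,
\begin{equation}\label{eq:comm}
\E\|L_x\Gamma(A)-\Gamma(B)L_x\|_{\HS}^2=\|A\|_2^2+\|B\|_2^2-2\la\Theta(x)A,B\ra .
\end{equation}
\end{lemma}

\begin{proof}
The map $\Gamma$ takes a product orthonormal basis to an orthonormal basis, and $\Gamma(\Theta(x))=C_x$ by definition. On simple tensors one checks that $L_x\Gamma(A)=\Gamma((x\otimes I)A)$ and $\Gamma(B)L_x=\Gamma((I\otimes x^*)B)$. Expanding $\E\|(x\otimes I)A-(I\otimes x^*)B\|_2^2$ gives \eqref{eq:comm}.
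\end{proof}

In the next two lemmas, $q$ is a sequence of normalized random matrices of arbitrary sizes such that
\begin{equation}\label{eq:hyp}
q^*\text{ has the law of }q,\qquad Q:=\Theta(q)\ge0,\qquad\tau(Q-Q^2)\to0 .
\end{equation}
We write $C=C_q$ and $y=CI=({\rm id}\otimes\tau)(Q)$.

\begin{lemma}\label{lem:transfer}
Assume \eqref{eq:hyp}, and let $q'$ be normalized with $\|\Theta(q')-Q\|_2\to0$. For every continuous $\varphi$ on $[0,1]$ with $\varphi(0)=0$,
\[
\tau(\varphi(y))-\tr(C\varphi(C))\to0,\qquad\E\tau(\varphi(y)q'^2)-\tr(JC\varphi(C))\to0 .
\]
\end{lemma}

Since the sequences are arbitrary, these differences are uniformly small whenever $\tau(Q-Q^2)$ and $\|\Theta(q')-Q\|_2$ are small. This is the form used in \eqref{eq:transfer}.

\begin{proof}
Let $D=C_{q'}$, so that $\|D-C\|_{\HS}\to0$. By \eqref{eq:comm},
\begin{equation}\label{eq:comm2}
\E\|L_{q'}C-CL_{q'}\|_{\HS}^2\le2\tau(Q^2-Q^3)+2\|\Theta(q')-Q\|_2\to0 .
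\end{equation}
Evaluating at $I$ gives $\|q'y-Cq'\|_{L^2}\to0$. If $Y$ is right multiplication by $y$, it follows that
\[
\|(Y-D)D^{1/2}\|_{\HS}=\|(Y-D)q'\|_{L^2}\to0 .
\]
Both $Y$ and $D$ are positive contractions, and
\[
(Y^k-D^k)D^{1/2}=\sum_{j=0}^{k-1}Y^j(Y-D)D^{1/2}D^{k-1-j}.
\]
By polynomial approximation, $\|q'\varphi(y)-\varphi(D)q'\|_{L^2}\to0$. Pairing with $q'$ and with $q'^*$ proves both assertions with $D$ in place of $C$.

For $k\ge1$, the trace norm of $D^{k+1}-C^{k+1}$ is at most $(k+1)\|D-C\|_{\HS}$. Since $\tr C=\tr D=1$, approximating $\varphi$ by polynomials without constant term shows that $D\varphi(D)-C\varphi(C)\to0$ in trace norm. This completes the proof.
\end{proof}

The last lemma is a second-moment analogue of the Kawada--It\^o theorem \cite{KI}, according to which an idempotent probability measure on a compact group is the Haar measure of a closed subgroup.

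\begin{lemma}\label{lem:local}
Assume \eqref{eq:hyp}. There are a subsequence and an admissible family such that, for every continuous $\varphi$ on $[0,1]$ with $\varphi(0)=0$,
\[
\tr(C\varphi(C))\to\sum_ip_i\varphi(\kappa_i),\qquad\tr(JC\varphi(C))\to\sum_ip_i\zeta_i\varphi(\kappa_i).
\]
\end{lemma}

\begin{proof}
Let $\lambda_1^{(n)}\ge\lambda_2^{(n)}\ge\cdots$ be the eigenvalues of $C$, extended by zeros. They sum to $1$, so $\lambda_\alpha^{(n)}\le1/\alpha$. As $C$ commutes with $J$, we can choose orthonormal eigenvectors $\xi_\alpha$ with $\xi_\alpha^*=\pm\xi_\alpha$. When $\lambda^{(n)}_\alpha>0$,
\[
\xi_\alpha=(\lambda_\alpha^{(n)})^{-1}\E\la\xi_\alpha,q\ra q,\qquad\E\la\xi_\alpha,q\ra^2=\lambda_\alpha^{(n)} .
\]
The Cauchy--Schwarz inequality and \eqref{eq:comm2} with $q'=q$ therefore give
\begin{equation}\label{eq:xi}
\|\xi_\alpha\|\le(\lambda_\alpha^{(n)})^{-1/2},\qquad\|L_{\xi_\alpha}C-CL_{\xi_\alpha}\|_{\HS}\le(\lambda_\alpha^{(n)})^{-1/2}\,o(1).
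\end{equation}
Pass to a subsequence on which $\lambda_\alpha^{(n)}\to\lambda_\alpha$ for all $\alpha$. For the indices with $\lambda_\alpha>0$, we may also assume that each sign is eventually constant and that the trace of every word in the $\xi_\alpha$ converges.

\emph{The limiting algebras.} Regard these $\xi_\alpha$ as elements of the algebra of matrix sequences bounded in operator norm, modulo the ideal of sequences with $\|\cdot\|_2\to0$. On the subalgebra that they generate, $\tau$ and $\la\cdot,\cdot\ra$ are defined as limits, and the inner product is positive definite. For $\lambda>0$ let $V_\lambda$ be the span of the $\xi_\alpha$ with $\lambda_\alpha=\lambda$. It is finite-dimensional and closed under transposition.

Let $\xi\in V_{\lambda'}$ and $\xi'\in V_\lambda$. By \eqref{eq:xi}, $\|(C-\lambda)(\xi\xi')\|_2\to0$. The eigenvalues $\lambda^{(n)}_\alpha$ with $\lambda_\alpha\ne\lambda$ eventually stay a fixed distance from $\lambda$, because they are ordered. Hence $\xi\xi'\in V_\lambda$. Transposing shows that also $\xi\xi'\in V_{\lambda'}$. So each $V_\lambda$ is an algebra, and $V_{\lambda'}V_\lambda=0$ for $\lambda\ne\lambda'$.

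Left multiplication represents $V_\lambda$ faithfully on the Euclidean space $V_\lambda$ and takes $\xi^*$ to the adjoint of $\xi$. Thus Lemma \ref{lem:wed} applies. List the simple summands of all the $V_\lambda$ as $\mathcal A_i$. Say that $\mathcal A_i\subset V_{\lambda(i)}$ consists of the $s_i\times s_i$ matrices over the division algebra of dimension $\beta_i$, and let $e_i$ be its unit. The $e_i$ are mutually orthogonal nonzero projections, so the numbers $p_i=\tau(e_i)$ are positive and have sum at most $1$. Counting self-adjoint and skew-adjoint elements gives
\begin{equation}\label{eq:dims}
\dim\mathcal A_i=\beta_is_i^2,\qquad\tr(J|_{\mathcal A_i})=(2-\beta_i)s_i .
\end{equation}

\emph{Identification of the eigenvalues.} For any non-random matrix $e$,
\[
\sum_\alpha\lambda_\alpha^{(n)}\|e\xi_\alpha\|_2^2=\|eq\|_{L^2}^2=\|e\|_2^2 .
\]
Take for $e$ a representative of $e_i$, and keep only the terms with $\lambda_\alpha=\lambda(i)$. Multiplication by $e_i$ is the orthogonal projection of $V_{\lambda(i)}$ onto $\mathcal A_i$, so in the limit
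\begin{equation}\label{eq:ineq}
\lambda(i)\,\beta_is_i^2\le p_i .
\end{equation}
Next, $\tau(Q)=\sum_\alpha\lambda_\alpha^{(n)}\tau(\xi_\alpha)^2$ and $\tau(Q^2)=\sum_\alpha(\lambda_\alpha^{(n)})^2$. In each sum the terms with $\alpha>k$ contribute at most $1/k$. On $V_\lambda$ the functional $\tau$ is the inner product with the unit of $V_\lambda$, so $\sum_{\lambda_\alpha=\lambda}\tau(\xi_\alpha)^2$ tends to the trace of that unit. Hence
\[
\tau(Q)\to\sum_i\lambda(i)\,p_i,\qquad\tau(Q^2)\to\sum_i\lambda(i)^2\beta_is_i^2 .
\]
The two limits agree by \eqref{eq:hyp}. So \eqref{eq:ineq} is an equality for every $i$, that is, $\lambda(i)=\kappa_i$.

In $\tr(C\varphi(C))$ and $\tr(JC\varphi(C))$, the terms with $\alpha>k$ contribute at most $\sup_{t\le1/k}|\varphi(t)|$. We may therefore pass to the limit term by term, and \eqref{eq:dims} gives the stated values.
\end{proof}

\end{document}
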